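# Attainable Laws and Exact Minimal Variance of an Interconnected Nonlinear SDE – Hyperbolic PDE System

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a linear Stochastic Differential Equation (SDE) is actuated through a hyperbolic Partial Differential Equation (PDE), the transport delay $h$ imposes a positive lower bound on its variance. We determine what replaces this bound for a class of nonlinear SDEs of dimension $n\ge3$, with constant diffusion $\sigma\neq0$ and an unconstrained scalar input. The drift is polynomial, has constant divergence $na$, and satisfies an energy inequality and a finite-dimensional controllability condition. That condition is generic among the energy- and volume-preserving nonlinearities of each even degree.

Let $h_*$ be the smaller of $h$ and the time the PDE needs to echo the SDE state back to the SDE. At any time $T>h+h_*$, the Wasserstein closure of the attainable laws consists exactly of the laws that are less concentrated than the Gaussian with covariance $s_*I$, where $s_*=\det(\sigma\sigma^T)^{1/n}\int_0^{h_*}e^{2at}dt$. The infimal variance is therefore $ns_*$, which vanishes if the noise is degenerate or the echo is immediate. If $h_*<h$, deterministic inputs suffice. For drifts of degree at least four, the time-integrated second moment after time $2h$ has infimum zero if and only if the noise is degenerate.

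## I. Introduction

Many processes are actuated from a distance, through a pipe, a shaft or a heat exchanger, and are disturbed where the actuator cannot reach them directly. Velho, Auriol, Bonalli and Boussaada [1] modelled this situation by a linear SDE in bidirectional coupling with a hyperbolic PDE. They showed that no controller brings the variance below an explicit level $V_{\min}>0$. Similar bounds hold for input delays [2] and for $n+m$ hyperbolic systems [3]. The reason is that the controller cannot respond to the noise of the last $h$ units of time.

This argument relies on superposition. In a nonlinear system, an input that cannot see the recent noise can still change how the dynamics amplify it. Predictors compensate long delays in noiseless nonlinear systems [4], and lower bounds on disturbance attenuation are known under input delay [5]. For nonlinear SDEs driven through a parabolic PDE, a numerical dynamic programming method is given in [6]. To our knowledge, neither the minimal variance nor the attainable distributions have been identified for a nonlinear SDE actuated through a hyperbolic PDE.

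We identify both when $n\ge3$ and the drift satisfies Assumptions (A1) and (A2) below. These assumptions cover a damped asymmetric rigid body with one torque along almost any axis. They also cover arbitrarily small generic perturbations of any linear drift by an energy- and volume-preserving field of even degree. The contribution has three parts.

- **All attainable laws.** At a fixed time $T>h+h_*$, the closure of the attainable laws is described by comparison with a single Gaussian (Theorem 5). The drift enters only through its divergence. For a scalar Wiener process, as in [1], the variance bound disappears.
- **The relevant delay is the echo time.** If the PDE returns an echo of the SDE state before time $h$, the echo time replaces $h$ in the bound, and no measurement is needed to approach it. The input makes the SDE write its own state into the PDE, and then uses the returning wave as a local feedback.
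- **The cost along the trajectory.** If the drift has degree at least four, $\mathbb E\int_{2h}^T|X|^2dt$ can be made arbitrarily small exactly when the noise is degenerate (Theorem 11).

These results concern infima over unconstrained inputs and an exactly known model. The inputs we construct are large and fast. We make no claim about their cost, their robustness or the size of the PDE state.

The lower bound adapts the concentration inequality of Hess-Childs, Raquépas and Rowan [7] for divergence-free drifts. The main work is to attain it. Our use of large inputs follows the saturation method [8] and the return method [9]. Related methods approximate diffeomorphisms and transport densities in noiseless systems [10]–[12], and the matrix condition in Proposition 1 appears in [13] in the study of Lyapunov exponents. We also use the decomposition of vector fields into shears [14], averaging over a finite group [15], and rearrangement arguments in the spirit of [16], [17]. The use of the echo resembles coherent feedback in quantum control [18].

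Section II states the problem, and Section III reduces it to a delayed SDE with memory. Section IV proves the lower bound, and Section V shows that it is the only obstruction. Section VI treats the integrated cost.

## II. Problem formulation

### A. Notations

We fix an $m$-dimensional Wiener process $W$ with respect to a filtration $(\mathcal F_t)$. A random variable $Y$ is *subgaussian* if $\mathbb Ee^{c|Y|^2}<\infty$ for some $c>0$. We write $V_X(t)=\mathbb E|X(t)-\mathbb EX(t)|^2$ and $(\Gamma*Y)(t)=\int_0^t\Gamma(t-s)Y(s)ds$. The quadratic Wasserstein distance is $\mathcal W_2$, and $SL(n)$ is the group of real matrices of determinant one. Constants $C$ may change from line to line.

Let $\gamma_s$ be the centered Gaussian law with covariance $sI$, with $\gamma_0=\delta_0$. For a Borel set $E$ of finite volume, $E^*$ is the closed centered ball of the same volume. A law $\nu$ is *less concentrated* than $\gamma_s$, written $\nu\prec\gamma_s$, if
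$$\nu(E)\le\gamma_s(E^*)\quad\text{for all such }E.$$
We denote by $\mathcal C(s)$ the set of laws $\nu\prec\gamma_s$ with finite second moment. Thus $\mathcal C(0)$ contains every law with finite second moment.

A *shear* is a map $x\mapsto x+\varphi(x)b$, where $\varphi$ is Borel and $\varphi(x+tb)=\varphi(x)$ for all $t$. Shears are volume-preserving bijections.

### B. Control system

For $x\in[0,1]$ and $t\in[0,T]$, we consider
$$
\begin{cases}
dX(t)=\big(f(X(t))+Bv(t,0)\big)dt+\sigma\,dW_t,\\
u_t+\lambda u_x=\eta^+(x)v,\qquad v_t-\mu v_x=\eta^-(x)u,\\
u(t,0)=qv(t,0)+MX(t),\qquad v(t,1)=\rho u(t,1)+V_{in}(t).
\end{cases}\tag{1}
$$
Here $X\in\mathbb R^n$ with $n\ge3$, and the initial state in $\mathbb R^n\times L^2(0,1)^2$ is deterministic. The velocities $\lambda,\mu$ are positive, $\eta^\pm$ are continuous, and $q,\rho\in\mathbb R$ and $M\in\mathbb R^{1\times n}$ are arbitrary. The vector $B\in\mathbb R^n$ and the matrix $\sigma\in\mathbb R^{n\times m}$ are nonzero. An input is *admissible* if it is progressively measurable with square-integrable paths. The model of [1] has $f(x)=Ax$ and $m=1$.

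We take $f$ polynomial of degree $d\ge2$ and write $f_j$ for its homogeneous part of degree $j$. The following assumptions hold throughout.

**(A1)** The divergence of $f$ is a constant $na$, and $x^TPf(x)\le C(1+|x|^2)$ for some positive definite $P$.

**(A2)** For every $G\in SL(n)$, some bounded control $\bar u$ steers
$$\dot{\bar x}=f_d(\bar x)+B\bar u,\qquad \dot{\bar G}=Df_d(\bar x)\bar G\tag{2}$$
from $(0,I)$ to $(0,G)$ in finite time.

For even $d$, Assumption (A2) can be checked by linear algebra. Let $\mathcal E_d$ be the space of homogeneous polynomial fields $F$ of degree $d$ with $\operatorname{div}F=0$ and $x^TF(x)=0$.

**Proposition 1.** *Let $d$ be even and let (A1) hold. Then (A2) holds if*

*(i) no proper subspace containing $B$ is mapped into itself by $f_d$, and*

*(ii) the matrices $Df_d(z)$, $z\in\mathbb R^n$, generate the Lie algebra $\mathfrak{sl}(n)$.*

*For each $B\ne0$, these conditions hold for all $F\in\mathcal E_d$ outside a proper algebraic subset. For such $F$, the drift $Ax+\varepsilon F(x)$ satisfies (A1) and (A2) for every $A$ and every $\varepsilon\neq0$.*

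The proof, including the rigid body example, is in Appendix A.

### C. Objective and approach overview

We want to know which laws $X(T)$ can have. Set $h=1/\mu$ and $x_*=\inf\{x:\eta^-(x)\ne0\}$, with $\inf\emptyset=\infty$. A signal leaving the SDE is first reflected at $x_*$. We therefore define
$$h_*=\min\Big\{h,\ \Big(\frac1\lambda+\frac1\mu\Big)x_*\Big\}\ \text{ if }M\ne0,\qquad h_*=h\ \text{ if }M=0,$$
and
$$c_\sigma=\det(\sigma\sigma^T)^{1/n},\qquad s(\tau)=c_\sigma\int_0^\tau e^{2at}dt,\qquad s_*=s(h_*).$$
The argument has four steps.

1. Backstepping turns (1) into a delayed SDE whose memory kernel vanishes before $h_*$.
2. A rearrangement inequality shows that the law of $X(T)$ is less concentrated than $\gamma_{s_*}$.
3. Short deterministic inputs approximate volume-preserving jumps of the state, despite the noise.
4. Such jumps remove all randomness older than about $h_*$ and rearrange what remains.

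## III. Backstepping transformation for system simplification

### A. Backstepping transformation

On the triangle $0\le y\le x\le1$, let $K_1,K_2$ be the continuous solution, in the sense of characteristics, of
$$\mu\partial_xK_1-\lambda\partial_yK_1=\eta^-(y)K_2,\qquad \mu(\partial_xK_2+\partial_yK_2)=\eta^+(y)K_1,$$
$$(\lambda+\mu)K_1(x,x)=\eta^-(x),\qquad \mu K_2(x,0)=\lambda qK_1(x,0).$$
It exists and is unique [19, Appendix A]. Define
$$\beta(t,x)=v(t,x)+\int_0^x\big(K_1(x,y)u(t,y)+K_2(x,y)v(t,y)\big)dy,\qquad V_{eff}(t)=\beta(t,1).$$
Integration by parts gives $\beta_t-\mu\beta_x=\lambda K_1(x,0)MX(t)$ in the sense of distributions, and $\beta(t,0)=v(t,0)$.

Let $k(s)=\lambda K_1(\mu s,0)$ on $[0,h]$ and $k=0$ afterwards, and put $\Gamma=kBM$. Following characteristics, we obtain
$$dX=\big(f(X)+BV_{eff}(t-h)+\Gamma*X\big)dt+\sigma\,dW,\tag{3}$$
where $V_{eff}(s)=\beta(0,1+\mu s)$ for $s\in[-h,0)$.

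**Lemma 2.** *The kernel $\Gamma$ vanishes on $[0,h_*)$. If $h_*<h$, there are times $t_1>h_*$, arbitrarily close to $h_*$, with $k(t_1)\ne0$.*

*Proof.* Fix $s\in(0,h]$ and set $\ell=\lambda\mu s/(\lambda+\mu)$. It suffices to show that $k=0$ on $[0,s]$ if and only if $\eta^-=0$ on $[0,\ell]$. Let $\Delta$ be the triangle with vertices $(0,0)$, $(\mu s,0)$ and $(\ell,\ell)$. It is a union of characteristics of $K_1$.

If $\eta^-=0$ on $[0,\ell]$, then $K_1$ is constant on these characteristics and zero on the diagonal. Hence $k=0$ on $[0,s]$.

Conversely, if $k=0$ on $[0,s]$, both kernels vanish on the base of $\Delta$. Both characteristics through a point of $\Delta$ reach the base inside $\Delta$. Gronwall's lemma in $y$ gives $K_1=K_2=0$ on $\Delta$, and the diagonal condition gives $\eta^-=0$ on $[0,\ell]$. ∎

### B. Well-posedness

**Lemma 3.** *System (1) has a unique solution for each admissible input, and $V_{in}\mapsto V_{eff}$ is a bijection between admissible inputs. Moreover,*
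$$\sup_{[0,T]}|X|\le C\big(1+\|V_{eff}\|_{L^2(-h,T-h)}+\zeta\big),\tag{4}$$
*where $\zeta$ has a Gaussian tail bound independent of the input. Let $X^0,V^0$ be the state and effective input for $V_{in}=0$. Then $\sup|X^0|$ and $\|V^0\|_{L^2}$ are subgaussian.*

*Proof.* Apply Itô's formula to $\varrho=(1+X^TPX)^{1/2}$, whose gradient and Hessian in $X$ are bounded. By (A1), its drift is at most $C(\varrho+|V_{eff}(t-h)|+\int_0^t\varrho)$. Its martingale part has quadratic variation at most $Ct$. Gronwall's lemma gives non-explosion and (4), with $\zeta$ the supremum of the absolute value of that martingale.

For a given continuous $X$, the linear PDE is well posed with $L^2$ boundary traces, whether $V_{in}$ or $V_{eff}$ is prescribed. In particular,
$$\|V_{eff}\|_{L^2(0,t)}\le C\Big(1+\|V_{in}\|_{L^2(0,t)}+\sup_{[0,t]}|X|\Big).$$
Equation (3) on $[0,t+h]$ uses $V_{eff}$ only up to time $t$. All claims follow by induction over intervals of length $h$. ∎

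### C. The delayed SDE on a final window

Fix $t_0\in[h,T)$ and $\theta=T-t_0$. Our constructions use
$$V_{eff}(t-h)=V^0(t-h)+\alpha(t-t_0)\mathbf 1_{t\ge t_0},$$
where $\alpha(t)$ is $\mathcal F_{t_0+t-h}$-measurable. Then $X=X^0$ up to time $t_0$. Moving the origin of time to $t_0$, we get on $[0,\theta]$
$$dX=\big(f(X)+B\alpha+g_0+\Gamma*X\big)dt+\sigma\,dW,\qquad X(0)=\xi.\tag{5}$$
Here $\xi=X^0(t_0)$, and $g_0$ collects $BV^0$ and the memory of the past. Neither depends on $\alpha$, and both $\xi$ and $\|g_0\|_{L^2}$ are subgaussian.

If $\theta\le h$ and $\alpha$ is deterministic, then $V_{in}$ can be taken deterministic. Indeed, only its values on $[0,T-h]$ matter, and on this interval $X=X^0$. The difference between the controlled and uncontrolled PDE states there solves a deterministic linear problem driven by $\alpha$.

## IV. Study of the delayed SDE: a minimal bound

The field $f(x)-ax$ is divergence-free. By the Poincaré lemma, it is a sum of fields $\partial_jp\,e_i-\partial_ip\,e_j$ with $p$ polynomial. Each $p$ is a linear combination of powers of linear forms. Hence, as in [14],
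$$f(x)-ax=\sum_i\varphi_i(x)b_i,$$
a finite sum in which each polynomial $\varphi_i$ is invariant along $b_i$. Let $\Psi_\delta$ be the composition of the shears $x+\delta\varphi_i(x)b_i$. For $|\delta|\le1$,
$$\Psi_\delta(x)=x+\delta\big(f(x)-ax\big)+O\big(\delta^2(1+|x|)^C\big).\tag{6}$$

We use the following consequence of the Riesz rearrangement inequality [7, Proposition 3.5]:
$$\nu\prec\gamma_s\ \Longrightarrow\ \nu*\gamma_t\prec\gamma_{s+t}.\tag{7}$$
The relation $\nu\prec\gamma_s$ is preserved by volume-preserving bijections and by mixtures. It also passes to weak limits, as one sees by testing it on open sets and using outer regularity.

**Lemma 4.** *Let $dX=(f(X)+g)dt+\sigma dW$, with $X(0)$ and $g\in L^1(0,\tau)$ deterministic. Then the law of $X(\tau)$ is less concentrated than $\gamma_{s(\tau)}$. Consequently, for every admissible input in (1) and every $T\ge h_*$, the law of $X(T)$ is less concentrated than $\gamma_{s_*}$.*

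*Proof.* We may assume $c_\sigma>0$ and $\tau>0$. After a change of coordinates in $SL(n)$, we have $\sigma\sigma^T=c_\sigma I$. Let $\delta=\tau/N$ and $Y_0=X(0)$, and define
$$Y_{i+1}=e^{a\delta}\Psi_\delta(Y_i)+\int_{i\delta}^{(i+1)\delta}(g\,dt+\sigma\,dW).$$
By (7), the law of $Y_i$ is less concentrated than $\gamma_{s_i}$, where $s_0=0$ and $s_{i+1}=e^{2a\delta}s_i+c_\sigma\delta$. By (6), this is an Euler scheme for a locally Lipschitz integral equation with continuous forcing. Thus $Y_N\to X(\tau)$ almost surely. Since $s_N\to s(\tau)$, the first claim follows.

On $[T-h_*,T]$, the forcing $BV_{eff}(t-h)+\Gamma*X$ in (3) is $\mathcal F_{T-h_*}$-measurable by Lemma 2. Apply the first claim conditionally on $\mathcal F_{T-h_*}$ and average. ∎

## V. Steering of the terminal law

**Theorem 5.** *Let $n\ge3$, assume (A1) and (A2), and let $T>h+h_*$. Among laws with finite second moment, the $\mathcal W_2$-closure of the laws of $X(T)$ produced by admissible inputs is exactly $\mathcal C(s_*)$. If $h_*<h$, deterministic inputs $V_{in}$ give the same closure.*

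**Corollary 6.** *Under the same assumptions,*
$$\inf V_X(T)=\inf\mathbb E|X(T)|^2=n\det(\sigma\sigma^T)^{1/n}\int_0^{h_*}e^{2at}dt .$$
*The closure of the attainable covariance matrices is $\{\Sigma\succeq0:\det\Sigma\ge s_*^n\}$.*

For example, suppose $M\ne0$ and $\eta^-(0)\neq0$. Then deterministic inputs approximate every law with finite second moment, at any time $T>h$ and for any noise intensity.

The proofs occupy the rest of this section.

### A. Fast maneuvers

Let $[w]$ be the Hölder seminorm of exponent $2/5$. For $w(0)=0$, consider the deterministic equation
$$x(t)=x_0+\int_0^t\big(f(x)+B\alpha\big)ds+w(t).\tag{8}$$
An *$R$-maneuver* for a map $\Phi$ consists of a duration $\tau\le1/R$, a bounded input $\alpha$ and a bounded path $z$ with the following property. Whenever $|x_0|\le R$ and $[w]\le R$, the solution exists on $[0,\tau]$ and
$$|x(\tau)-\Phi(x_0)|\le\frac1R,\qquad\int_0^\tau|x-z|^2dt\le\frac1R.$$
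When $d\ge4$, we also require $z=0$. The *size* of the maneuver is $\sup|\alpha|+\sup|z|$.

A sequence $(\Phi_N)_{N\ge2}$ of polynomial maps is *realizable* if:

- its degrees are bounded and its coefficients are at most $N^C$ in absolute value;
- for each $r$ there is $C_r$ such that every $\Phi_N$ has an $N^r$-maneuver of size at most $N^{C_r}$.

Compositions of realizable sequences are realizable: concatenate maneuvers with a larger exponent $r$.

**Lemma 7.** *Every constant sequence in $SL(n)$ is realizable. So is every sequence of shears $x+c_N\varphi(x)b$, with $b$ and the polynomial $\varphi$ fixed and $|c_N|\le N^C$.*

The proof is in Appendix B. The polynomial bound on the size is what allows us to control variances, and not only probabilities.

### B. An ideal system with jumps

Let $g=g_0+B\alpha_1$, where $\alpha_1$ is an input allowed in (5) whose $L^2$ norm is subgaussian. An *ideal trajectory* starts from $\xi$ and follows the linear equation
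$$dZ=(aZ+g+\Gamma*Z)\,dt+\sigma\,dW\tag{9}$$
on $[0,\theta]$, apart from finitely many jumps $Z\mapsto\Phi(Z)$ at deterministic times. Each $\Phi$ is an element of $SL(n)$ or a shear of at most linear growth. Several jumps may occur in succession at the same time.

**Proposition 8.** *For every ideal trajectory $Z$ there are deterministic inputs $\alpha_N$ such that the solutions $X_N$ of (5) with $\alpha=\alpha_1+\alpha_N$ satisfy $X_N(\theta)\to Z(\theta)$ in $L^2(\Omega)$. If $d\ge4$, they also satisfy $X_N\to Z$ in $L^2(\Omega\times[0,\theta])$.*

*Proof.* **Step 1: polynomial jumps suffice.** Consider the last shear $x+\varphi(x)b$ that is not polynomial. The state just before it is subgaussian. Polynomials on $\mathbb R^n/\mathbb Rb$ are therefore dense in every $L^p$ space, $p<\infty$, of its projected law.

All later jumps are polynomial. So a change $\Delta$ in the state after this shear changes the later states by at most $|\Delta|(|\Delta|+\omega')^C$, where $\omega'$ has moments of all orders. We can thus replace $\varphi$ by a polynomial, with an arbitrarily small error in $\mathbb E\sup|Z-\tilde Z|^2$, where $\tilde Z$ is the modified trajectory. The earlier trajectory is unchanged, and we repeat the argument backwards in time.

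**Step 2: the input.** Divide $[0,\theta]$ into cells $I_i$ of length $\delta=\theta/N$, and assign each jump to a cell containing its time. Let $\Phi^{(i)}$ be the composition of the jumps assigned to $I_i$. It is the identity for all but a bounded number of cells.

At the end of each cell, perform an $N^4$-maneuver for $\Phi^{(i)}\circ\Psi_{-\delta}$. By Lemma 7, the sizes can be taken at most $N^C$. Let $\hat\alpha$ and $z$ be the resulting input and path, extended by zero, and set
$$\alpha_N=\hat\alpha-k*(Mz).$$
With $w(t)=\int_0^tg\,ds+\sigma W_t$, the state $X=X_N$ solves (8) with input $\hat\alpha$ and perturbation
$$\tilde w(t)=w(t)+\int_0^t\Gamma*(X-z)\,ds .$$

**Step 3: pathwise estimates.** The variable $\omega=1+|\xi|+[w]$ has moments of all orders. Put $x_i=X(i\delta)$, and let $x^N$ be the step function equal to $x_i$ on $I_i$. Let $R=N^c$ and $\Omega_N=\{C_0\omega^{C_0}\le R\}$, where $c\in(0,1)$ and $C_0\ge1$ are chosen below. For large $N$, we show by induction on $i$ that, on $\Omega_N$, we have $|x_i|\le C_0\omega^{C_0}$ and
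$$\int_{I_i}|X-z-x_i|^2dt=O(R^C\delta^{9/5}),\tag{10}$$
$$x_{i+1}=\Phi^{(i)}\Big(x_i+\int_{I_i}(ax^N+\Gamma*x^N)dt+\int_{I_i}dw\Big)+O(R^C\delta^{7/5}).\tag{11}$$
The exponents $C$ do not depend on $c$. We take $c$ so small that $R^C\delta^{2/5}\to0$.

Assume these statements for the earlier cells, together with the bound on $x_i$. Stop $\tilde w$ when $\int_{i\delta}^t|X-z|$ reaches $1$. The stopped path has seminorm at most $CR$. Before the maneuver, $X-x_i=O(R^C\delta^{2/5})$. During the maneuver, $\int|X-z|^2\le N^{-4}$. The stopping time is therefore not reached, and (10) holds.

By (10), $\Gamma*(X-z-x^N)=O(R^C\delta^{2/5})$. The maneuver lasts at most $N^{-4}$, so it starts from
$$x_i+\delta f(x_i)+\int_{I_i}\Gamma*x^Ndt+\int_{I_i}dw+O(R^C\delta^{7/5}).$$
By (6), applying $\Psi_{-\delta}$ replaces $\delta f(x_i)$ by $\delta ax_i$, with an error of the same order. This proves (11).

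The errors in (11) have sum $o(1)$. Apply the discrete Gronwall lemma between jumps, and the polynomial growth of $\Phi^{(i)}$ at each jump. This gives $|x_{i+1}|\le C_0\omega^{C_0}$ for a constant $C_0$ that depends only on the ideal system, which closes the induction.

**Step 4: convergence.** Recursion (11) is an Euler scheme for (9) with its jumps. Thus $x_N\to Z(\theta)$ almost surely, and $x^N\to Z$ almost everywhere. On $\Omega_N$, dominated convergence applies with the bound $C_0\omega^{C_0}$.

The probability of $\Omega_N^c$ decays faster than any power of $N$, while (4) gives $\mathbb E\sup|X_N|^4\le N^C$. So $\Omega_N^c$ contributes nothing in the limit. For $d\ge4$ we have $z=0$, and (10) gives the last assertion. ∎

### C. Erasing the past

Let $G_j:[0,\theta]\to SL(n)$ be uniformly bounded right-continuous step functions that converge weakly to zero in $L^2(0,\theta)$. Define
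$$\Xi_j(t)=e^{at}G_j(t)^{-1}\int_0^te^{-as}G_j(s)\sigma\,dW_s .$$

**Lemma 9.** *Suppose that either (a) $h_*<\theta<h$, or (b) $\theta\ge h$. For every $\varepsilon_0>0$ and all large $j$, there is an ideal trajectory with*
$$\|Z(t)-\Xi_j(t)\|_{L^2(\Omega)}\le\varepsilon_0\qquad\text{for all }t\in[\min(\theta,h),\theta].$$
*In case (a), one can take $\alpha_1=0$.*

*Proof.* Given a step function $G$ with values in $SL(n)$, let $Z$ jump by $G(t)^{-1}G(t^-)$ at each discontinuity of $G$. With $H=e^{-at}G$, the process $Y=HZ$ satisfies
$$dY=H\big(g+\Gamma*(H^{-1}Y)\big)dt+H\sigma\,dW.\tag{12}$$
We may also apply shears and elements of $SL(n)$ to $Y$, since their conjugates by $H$ are of the same type.

Fix $\varepsilon\in(0,1/4)$, and begin with a jump to $Y=E\xi$, where $E=\operatorname{diag}(\varepsilon^{1-n},\varepsilon,\dots,\varepsilon)$. Only the first coordinate now has to be removed. We first reduce both cases to (12) with
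$$Y(0)=Y^0+Je_1,\qquad g=g_0+J\psi B,\qquad\int_Ie^{-at}\psi(t)\,dt=-1.\tag{13}$$
Here $I$ is an interval of small length $\kappa$ ending no later than $\min(\theta,h)$. The function $\psi$ is deterministic, bounded, and of constant sign on $I$. As $\kappa\to0$, the variable $J$ stays bounded in $L^2$, and $\|Y^0\|_{L^2}\le C\varepsilon+o(1)$.

**Case (b): delayed feedback.** Take $I=[h-\kappa,h)$, and let $\psi$ be the appropriate multiple of $\mathbf 1_I$. Set $J=\varepsilon^{1-n}X^0_1(t_0-\kappa)$ and $\alpha_1=J\psi$. This input has the required measurability. The bound on $Y^0=E\xi-Je_1$ follows from the mean-square continuity of $X^0$.

**Case (a): the echo.** By Lemma 2, choose $t_1\in(h_*,\theta)$ with $k(t_1)\neq0$. Take $I=[t_1,t_1+\kappa)$ and $\psi=Dk$, with the constant $D$ fixed by (13). Set
$$J=\lfloor\varepsilon^{-n}\xi_1\rfloor,\qquad Y^0=E\xi-\varepsilon Je_1,$$
so that $Y_1^0\in[0,\varepsilon)$.

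Choose $p$ with $Mp=\operatorname{sign}D$. For large $L$, let $\delta=|D|/L$, and use on $[0,\delta)$ a constant matrix $G$ with $Gp=e_2$. At time $0$, apply in succession the shears
$$Y_2\mapsto Y_2+L\lfloor Y_1/\varepsilon\rfloor,\qquad Y_1\mapsto Y_1+(1-\varepsilon)\lfloor Y_2/L+\tfrac12\rfloor .$$
At time $\delta$, apply the shear
$$Y_2\mapsto Y_2-L\lfloor Y_1+\tfrac12\rfloor .$$

If $|\varepsilon\xi_2|<L/2$, the first two shears produce $Y^0+Je_1+LJe_2$. If, in addition, $Y_1$ moves by less than $1/4$ during $[0,\delta)$, the third removes exactly $LJe_2$. By (12), the motion of $Y$ on this interval is at most $\sqrt\delta$ times a variable with Gaussian tails, uniformly in $L$. Both conditions therefore hold outside an event whose probability decays faster than any power of $L$. Since $\mathbb E\sup|Y|^4\le L^C$, that event is negligible in $L^2$.

On its complement, $Z(t)-e^{at}LJp$ is bounded in $L^2$ on $[0,\delta)$, uniformly in $L$. For $t>\delta$, the contribution of this interval to $(\Gamma*Z)(t)$ is, up to a vanishing error,
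$$LJ\,(Mp)\,B\int_0^\delta k(t-s)e^{as}ds\ \longrightarrow\ DJk(t)B=J\psi(t)B.$$
By Gronwall's lemma, $Y(\theta)$ converges in $L^2$, as $L\to\infty$, to the terminal value of the solution of (12)–(13).

**Reading the signal.** In both cases, take $G=G_j$ outside $I$. On $I$, take a fixed matrix $G$ with $GB=e_1$. Denote the resulting frames and solutions of (12)–(13) by $H_j$ and $Y_j$. For fixed $\varepsilon$ and $\kappa$, Gronwall's lemma bounds $\sup|Y_j|$ in $L^2(\Omega)$ uniformly in $j$.

Convolution with $\Gamma$ is compact on $L^2(0,\theta)$, and $H_j$ tends weakly to zero outside $I$. Hence
$$\sup_t\Big|\int_{[0,t]\setminus I}H_j\big(g+\Gamma*(H_j^{-1}Y_j)\big)ds\Big|\to0\quad\text{in }L^2(\Omega).$$
It follows that
$$Y_j(t)=Y^0+J\Big(1+\int_{I\cap[0,t]}e^{-as}\psi\,ds\Big)e_1+\int_0^tH_j\sigma\,dW+r_j(t),$$
where
$$\sup|r_j|\le C\big(\sqrt\kappa\,\|g_0\|_{L^2}+\kappa\sup|Y_j|\big)+o(1)$$
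as $j\to\infty$, with $C$ independent of $\kappa$ and $j$.

The factor multiplying $J$ lies in $[0,1]$ and vanishes after $I$. For small $\kappa$, we can absorb the term $\kappa\sup|Y_j|$. This bounds $\limsup_j\|\sup|Y_j|\|_{L^2}$ independently of $\kappa$. Replacing $H_j$ by $e^{-as}G_j$ on $I$ changes the stochastic integral by $O(\sqrt\kappa)$ in $L^2$.

Finally, multiply by the bounded matrix $H_j(t)^{-1}$. Choosing $\varepsilon$, then $\kappa$, then $j$, and in case (a) finally $L$, proves the lemma. ∎

### D. Rearranging a Gaussian

**Lemma 10.** *Let $s>0$ and $\nu\in\mathcal C(s)$. Then $\nu$ is a $\mathcal W_2$-limit of laws $\pi_\#\gamma_s$, where $\pi$ is an almost everywhere continuous finite composition of shears with bounded displacement.*

*Proof.* Consider a grid of half-open cubes. Shifting one row of cubes by one step is a shear. The commutator of the shifts of two crossing rows is a 3-cycle, acting on the common cube and one neighbor in each row. These overlapping 3-cycles connect the grid, so they generate all even permutations of finitely many cubes. It suffices to find $\pi$ among such permutations.

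Write $\gamma=\gamma_s$, $Q=[-r,r)^n$ and $\eta=r^{-3}$. Take $r$ so large that $\gamma(|x|<r)\ge1-\eta$. Divide $Q$ into cubes $Q_i$ of side $\varepsilon$, so small that the density of $\gamma$ varies by a factor of at most $(1-\eta)^{-1}$ on each. Set
$$p_i=(1-\eta)^2\nu(Q_i),\qquad q_i=\gamma(Q_i).$$
Let $S$ be the centered ball of volume $j\varepsilon^n$. The sum of the $j$ largest $p_i$ is at most
$$(1-\eta)^2\gamma(S)\le(1-\eta)\gamma(S\cap Q)\le\sum_iq_i\,\varepsilon^{-n}\operatorname{vol}(S\cap Q_i).$$
The last expression is at most the sum of the $j$ largest $q_i$. By the weak majorization theorem and Birkhoff's theorem [20, Chapter 2], we have $p\le\sum_lw_lP_lq$ entrywise, for some convex combination of permutation matrices $P_l$.

Subdivide all the $Q_i$ identically into finer cubes. Label the positions so that label $l$ occupies a fraction at least $(1-\eta)w_l$ of them. Let $\pi$ move the fine cubes labelled $l$ between the $Q_i$ according to $P_l$, keeping their relative positions. If this permutation is odd, also swap two fine cubes within one $Q_i$. Then
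$$\pi_\#\gamma(Q_i)\ge(1-\eta)^4\nu(Q_i),$$
and $\pi$ is the identity outside $Q$. Couple these common masses within each $Q_i$, and couple the remainders arbitrarily. This gives
$$\mathcal W_2^2(\pi_\#\gamma,\nu)\le n\varepsilon^2+4nr^2\big(4\eta+\nu(Q^c)\big)+2\int_{Q^c}|x|^2d(\nu+\gamma),$$
which tends to zero as $r\to\infty$ and $\varepsilon\to0$. ∎

### E. Proof of Theorem 5 and Corollary 6

Lemma 4 shows that the closure is contained in $\mathcal C(s_*)$.

For the converse, fix $s>s_*$. If $h_*=h$, take $\theta=h$. Otherwise take $\theta\in(h_*,h)$ with $T-\theta\ge h$ and $s(\theta)<s$. In both cases,
$$c'=s\Big/\int_0^\theta e^{2at}dt>c_\sigma .$$
On the connected group $SL(n)$, the function $G\mapsto\frac1n\operatorname{tr}(G\sigma\sigma^TG^T)$ is unbounded and has infimum $c_\sigma$. It therefore equals $c'$ at some $G_0$.

Let $O_j(t)$ cycle $j$ times through the signed permutation matrices of determinant one, spending equal time at each. Over this group, the average of $O$ is zero, and the average of $O\Sigma O^T$ is $\frac1n(\operatorname{tr}\Sigma)I$ for every symmetric $\Sigma$. Thus $G_j=O_jG_0$ tends weakly to zero, and $G_j(\theta)\Xi_j(\theta)$ is a centered Gaussian vector whose covariance tends to $sI$.

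By Lemma 9, followed by the jump $G_j(\theta)$, the law $\gamma_s$ is a $\mathcal W_2$-limit of terminal laws of ideal trajectories. Each map $\pi$ of Lemma 10 is almost everywhere continuous and has bounded displacement. Hence $\nu\mapsto\pi_\#\nu$ is $\mathcal W_2$-continuous at $\gamma_s$. Appending the shears of $\pi$ at time $\theta$, we approximate every law in $\mathcal C(s)$ by ideal trajectories, and then by admissible inputs through Proposition 8.

By (7), any $\nu\in\mathcal C(s_*)$ is the limit of $\nu*\gamma_t\in\mathcal C(s_*+t)$ as $t\downarrow0$. This proves the converse. If $h_*<h$, we used $\alpha_1=0$ and $\theta<h$, so $V_{in}$ is deterministic by Section III-C.

For the corollary, let $\nu\in\mathcal C(s_*)$ have covariance $\Sigma$. Comparing the masses of balls centered at its mean gives $\operatorname{tr}\Sigma\ge ns_*$. The same holds for the image of $\nu$ under any $G\in SL(n)$. Minimizing over $G$ gives $\det\Sigma\ge s_*^n$. Conversely, every Gaussian law with $\det\Sigma\ge s_*^n$ belongs to $\mathcal C(s_*)$, and $\gamma_{s_*}$ has second moment $ns_*$. ∎

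## VI. Minimization of the variance along the trajectory

Theorem 5 concerns one instant, and for $d=2$ our maneuvers make costly excursions before it. For $d\ge4$, the excursions have negligible quadratic cost. This lets us treat the state cost of [1], with identity weight and without control penalty. For a linear drift, the infimum below is always positive, by the bound of [1].

**Theorem 11.** *Let $n\ge3$ and $d\ge4$, assume (A1) and (A2), and let $T>2h$. Then*
$$\inf_{V_{in}}\ \mathbb E\int_{2h}^T|X(t)|^2dt=0\quad\Longleftrightarrow\quad\operatorname{rank}\sigma<n .$$

*Proof.* Suppose $\operatorname{rank}\sigma<n$, and choose orthonormal coordinates in which the last row of $\sigma$ vanishes. Take $t_0=h$, so that $\theta>h$. For $\Lambda\ge1$, let $\bar t=\lfloor\Lambda t\rfloor/\Lambda$ and
$$G_j(t)=O_j(t)\exp\big(\Lambda\bar t\operatorname{diag}(1,\dots,1,1-n)\big).$$
Here $O_j$ cycles $j$ times through the diagonal sign matrices of determinant one. For fixed $\Lambda$, the functions $G_j$ tend weakly to zero. The last component of $\Xi_j$ vanishes, and
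$$\mathbb E|\Xi_j(t)|^2=\operatorname{tr}(\sigma\sigma^T)\int_0^te^{2a(t-s)-2\Lambda(\bar t-\bar s)}ds\le C/\Lambda .$$
Lemma 9(b) and Proposition 8 give inputs with cost at most $C/\Lambda$. Let $\Lambda\to\infty$.

Now suppose $\operatorname{rank}\sigma=n$ and that the cost tends to zero along solutions $X_j$. Fix $t\in(2h,\min(T,3h)]$. On $[2h,t]$, write (3) as
$$dX_j=\big(f(X_j)+g_j\big)ds+\sigma(dW+y_j\,ds),$$
where $g_j$ is $\mathcal F_{2h}$-measurable and
$$y_j(s)=\sigma^T(\sigma\sigma^T)^{-1}\int_{2h}^s\Gamma(s-r)X_j(r)\,dr .$$
Then $\mathbb E\int|y_j|^2\to0$.

For an adapted drift $y$, the law of $W+\int y$ has relative entropy at most $\frac12\mathbb E\int|y|^2$ with respect to Wiener measure [21, Proposition 1]. Apply this conditionally on $\mathcal F_{2h}$. Pinsker's inequality and Lemma 4 then give, for every $r>0$,
$$\mathbb P(|X_j(t)|\le r)\le\gamma_{s(t-2h)}(|x|\le r)+o(1).$$
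Since $s(t-2h)>0$, we obtain $\liminf_j\mathbb E|X_j(t)|^2>0$ for each such $t$. By Fatou's lemma, the cost cannot tend to zero. ∎

## VII. Conclusion

Under (A1) and (A2), in dimension at least three, the only obstruction to approximately steering the law of the SDE at a time $T>h+h_*$ is the volume created by the noise during the time $h_*$. The actuation delay sets this time only when the PDE returns no earlier echo. The positive variance bound of the linear theory can therefore disappear under an arbitrarily small nonlinearity. Two questions remain open: the least input energy needed to approach the new bound, and the value of the integrated cost for nondegenerate noise.

## References

[1] G. Velho, J. Auriol, R. Bonalli, I. Boussaada, "Stabilization and optimal control of interconnected SDE – scalar PDE system," *IEEE Control Systems Letters* 8, 2024. arXiv:2405.08600.

[2] G. Velho, R. Bonalli, J. Auriol, I. Boussaada, "Mean-covariance steering of a linear stochastic system with input delay and additive noise," arXiv:2311.14121.

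[3] G. Velho, J. Auriol, I. Boussaada, R. Bonalli, "Stabilization and optimal control of an interconnected $n+m$ hetero-directional hyperbolic PDE-SDE system," arXiv:2502.06315.

[4] M. Krstic, "Input delay compensation for forward complete and strict-feedforward nonlinear systems," *IEEE Trans. Automat. Control* 55, 2010.

[5] I. Karafyllis, M. Krstic, "Disturbance attenuation limitations for systems with input delays," *IEEE Conference on Decision and Control*, 2015.

[6] Y.-I. Gamrani, J. Auriol, "Optimal boundary control for coupled PDE-SDE systems in a stochastic framework," arXiv:2612.01734.

[7] E. Hess-Childs, R. Raquépas, K. Rowan, "Divergence-free drifts decrease concentration," arXiv:2503.16723.

[8] V. Jurdjevic, I. Kupka, "Polynomial control systems," *Math. Ann.* 272, 1985.

[9] J.-M. Coron, *Control and Nonlinearity*, AMS, 2007.

[10] A. Agrachev, B. Kazandjian, "Approximate controllability on the group of volume-preserving diffeomorphisms," arXiv:2601.16939.

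[11] K. Beauchard, E. Pozzoli, "Small-time controllability of affine systems and quadratic Lie brackets," arXiv:2611.02293.

[12] B. Kazandjian, E. Pozzoli, M. Sigalotti, "Orbits and attainable Hamiltonian diffeomorphisms of mechanical Liouville equations," arXiv:2509.24960.

[13] J. Bedrossian, A. Blumenthal, S. Punshon-Smith, "A regularity method for lower bounds on the Lyapunov exponent for stochastic differential equations," *Invent. Math.* 227, 2022.

[14] E. Andersén, "Volume-preserving automorphisms of $\mathbb C^n$," *Complex Variables* 14, 1990.

[15] L. Viola, E. Knill, S. Lloyd, "Dynamical decoupling of open quantum systems," *Phys. Rev. Lett.* 82, 1999.

[16] J. V. Ryff, "Orbits of $L^1$-functions under doubly stochastic transformations," *Trans. Amer. Math. Soc.* 117, 1965.

[17] Y. Brenier, W. Gangbo, "$L^p$ approximation of maps by diffeomorphisms," *Calc. Var. PDE* 16, 2003.

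[18] S. Lloyd, "Coherent quantum feedback," *Phys. Rev. A* 62, 2000.

[19] J.-M. Coron, R. Vazquez, M. Krstic, G. Bastin, "Local exponential $H^2$ stabilization of a $2\times2$ quasilinear hyperbolic system using backstepping," *SIAM J. Control Optim.* 51, 2013.

[20] A. W. Marshall, I. Olkin, B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed., Springer, 2011.

[21] J. Lehec, "Representation formula for the entropy and functional inequalities," *Ann. Inst. H. Poincaré Probab. Statist.* 49, 2013.

[22] A. Agrachev, Y. Sachkov, *Control Theory from the Geometric Viewpoint*, Springer, 2004.

[23] B. Bonnard, "Contrôlabilité des systèmes non linéaires," *C. R. Acad. Sci. Paris* 292, 1981.

## Appendix A – Proof of Proposition 1

We use two classical facts about control-affine systems satisfying the Lie rank condition. Their reachable sets have nonempty interior (Krener's theorem [22, Chapter 8]). If the drift has a dense set of recurrent points and the manifold is connected, they are controllable [23]. Piecewise constant controls suffice in both statements.

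**Sufficiency.** By (A1), $\operatorname{div}f_d=0$. The odd polynomial $x^TPf_d(x)$ is nonpositive, hence zero. The flow of $f_d$ thus preserves volume and ellipsoids, so almost every point is recurrent.

Consider the Lie algebra generated by $f_d$ and $B$. Bracketing $f_d$ with a constant field $z$, respectively $d$ and $d-1$ times, gives nonzero multiples of the fields $f_d(z)$ and $x\mapsto Df_d(z)x$. By (i), the algebra contains all constant fields. By (ii), it contains all traceless linear fields. The lift $F\mapsto(F(x),DF(x)G)$ preserves brackets, so (2) satisfies the rank condition on $\mathbb R^n\times SL(n)$.

Let $\mathcal S$ be the set of $G$ such that $(0,G)$ is reachable from $(0,I)$. It is a semigroup. By Krener's theorem, some set $\{x_1\}\times\mathcal O$, with $\mathcal O$ open and nonempty, is reachable. The first equation of (2) is controllable, so we can steer $x_1$ back to $0$. Hence $\mathcal S$ has nonempty interior.

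Since $d$ is even, if $\bar x$ is a controlled loop on $[0,S]$ producing $G$, then $-\bar x(S-t)$ is a controlled loop producing $G^{-1}$. So $\mathcal S$ is an open subgroup of the connected group $SL(n)$, and equals it.

**Genericity.** Each of (i) and (ii) says that a finite list of vectors, depending polynomially on $(F,B)$, has full rank. For (i), the list is obtained by repeatedly applying the polarization of $F$, starting from $B$. It therefore suffices to give one example.

Take distinct nonzero numbers $a_2,\dots,a_n$ with sum zero, and set
$$F(x)=|x|^{d-2}\Big(-\sum_{j\ge2}a_jx_j^2,\ a_2x_1x_2,\ \dots,\ a_nx_1x_n\Big)\in\mathcal E_d .$$
With $E_{ij}$ the matrix units,
$$DF(e_1)=\operatorname{diag}(0,a_2,\dots,a_n),\qquad DF(e_j)=a_j(E_{j1}-dE_{1j}).$$
Their bracket is $a_j^2(E_{j1}+dE_{1j})$. The algebra thus contains all $E_{j1}$ and $E_{1j}$, which proves (ii).

Let $b=(0,b_2,\dots,b_n)$, with all $b_j\ne0$ and $\sum a_jb_j^2\neq0$. An invariant subspace containing $b$ contains $F(b)$, hence $e_1$, and hence all the vectors $DF(e_1)^lb$. By the Vandermonde determinant it is $\mathbb R^n$, which proves (i). A rotation makes $b$ parallel to $B$. Both conditions are unchanged when $F$ is multiplied by $\varepsilon\ne0$.

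For $n=3$, $d=2$ and $a_2=-a_3=1$, the variables $y=x_2+x_3$ and $z=x_2-x_3$ give $\dot x_1=-yz$, $\dot y=x_1z$, $\dot z=x_1y$. Euler's equations for any rigid body with distinct moments of inertia reduce to this form by scaling and permuting coordinates. They therefore satisfy (i) and (ii) for almost every $B$. ∎

## Appendix B – Proof of Lemma 7

Call a scalar sequence *moderate* if it is bounded by a power of $N$. Translation by $c_NB$, with $c_N$ moderate, is realizable: use $\alpha=c_N/\tau$ and $z=0$, with $\tau$ a large negative power of $N$.

**Step 1: affine maps.** Fix $G\in SL(n)$, and take the loop $(\bar x,\bar u)$ on $[0,S]$ given by (A2). For large $\Lambda$, set
$$\tau=S\Lambda^{1-d},\qquad\alpha(t)=\Lambda^d\bar u(\Lambda^{d-1}t),\qquad z(t)=\Lambda\bar x(\Lambda^{d-1}t).$$
Let $|x_0|\le R$ and $[w]\le R$. Expanding $f$ in (8), we find that $y(s)=(x-z)(\Lambda^{1-d}s)$ satisfies
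$$y(s)=x_0+\int_0^s\Big(Df_d(\bar x)y+f_{d-1}(\bar x)+O\big(\Lambda^{-1}(1+|y|)^d\big)\Big)ds'+O(R\Lambda^{-2/5}).$$
Let $\Lambda$ be a large power of $R$. Gronwall's lemma and continuation give $|y|\le CR$ and
$$x(\tau)=y(S)=Gx_0+c_G+O(R^d\Lambda^{-2/5}),$$
where $c_G$ is a fixed vector. Moreover,
$$\int_0^\tau|x-z|^2dt=O(R^2\Lambda^{1-d}),\qquad\int_0^\tau|z|^2dt=O(\Lambda^{3-d}).$$
The second estimate lets us replace $z$ by $0$ when $d\ge4$. Thus $A_G(x)=Gx+c_G$ is realizable.

Composing $A_{G^{-1}}$, translation by $c_NB$, and $A_G$ gives translation by $c_NGB$ plus a fixed vector. Using $n$ matrices with $GB=e_1,\dots,e_n$, we obtain all moderate translations. We can then remove $c_G$, so $G$ itself is realizable.

**Step 2: one nonlinear shear.** The vector $f_d(x)$ is not everywhere parallel to $x$. Otherwise $f_d(x)=p(x)x$ for $x\neq0$, with $p$ homogeneous of degree $d-1$, and $0=\operatorname{div}f_d=(n+d-1)p$ would force $f_d=0$. After a change of coordinates in $SL(n)$, we may therefore assume $f_d(e_1)=e_n$.

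Let $D_\Lambda=\operatorname{diag}(\Lambda,1,\dots,1,\Lambda^{-1})$ with $\Lambda=2^j$. For $R'\ge\Lambda$, concatenating $j$ copies of an $R'^5$-maneuver for $D_2^{\pm1}$ gives an $R'$-maneuver for $D_\Lambda^{\pm1}$. Its size is polynomial in $R'$.

Given $0\le c\le R$, apply $D_\Lambda$, wait with zero input for the time $c\Lambda^{-d-1}$, and apply $D_\Lambda^{-1}$. During the wait, use the variables $y=D_\Lambda^{-1}x$ and $s=\Lambda^{d+1}t\in[0,c]$. The drift becomes
$$\Lambda^{-d-1}D_\Lambda^{-1}f(D_\Lambda y)=y_1^de_n+O\big(\Lambda^{-1}(1+|y|)^d\big).$$
Since $d\ge2$, the perturbation is at most
$$\Lambda R\,(R\Lambda^{-d-1})^{2/5}\le R^2\Lambda^{-1/5}.$$
Take $\Lambda$ comparable to a large power of $R$. Estimating first $y_1,\dots,y_{n-1}$ and then $y_n$, we obtain by continuation
$$y(s)=y(0)+s\,y_1(0)^de_n+O(R^C\Lambda^{-1/5}).$$
The wait contributes $O(R^C\Lambda^{1-d})$ to $\int|x|^2dt$. With $R'$ a still larger power of $R$, this shows that $x+c_Nx_1^de_n$ is realizable for moderate $c_N\ge0$.

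Since $n\ge3$, conjugation by signed permutations of determinant one gives $x+c_Nx_j^de_i$, for all $i\ne j$ and both signs of $c_N$.

**Step 3: all polynomial shears.** Shears along the same vector add under composition. Suppose the shears $x+c_Nx_j^le_i$ are realizable for all $i\ne j$ and some $l\ge2$.

Conjugation by translations gives the profiles $(x_j+r)^l$, $r=0,\dots,l$. These span all polynomials in $x_j$ of degree at most $l$. In particular, the quadratic shears are realizable.

Conjugating $x+c_Nx_2^le_3$ by $x+rx_1^2e_2$ gives the profiles $(x_2+rx_1^2)^l$ along $e_3$. A Vandermonde combination over $r=0,\dots,l$ isolates $x_1^{2l}$. By induction from $l=d$, every degree is realizable.

Finally, a polynomial invariant along $b$ is a linear combination of powers of linear forms that vanish at $b$. Each corresponding shear is conjugate in $SL(n)$ to one of the form $x+cx_1^le_3$. This proves the lemma. ∎
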